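# LQR for Systems with Many Independent Affine Uncertainties: A Dimension-Free Cubature Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deterministic method is developed for evaluating the expected linear quadratic regulator (LQR) cost of a system that depends affinely on any number of independent bounded parameters. For a gain that stabilizes every plant in the parameter box, let $\kappa$ bound the product of the diameter of the uncertainty and the worst-case cost. For every $\delta>0$, relative accuracy $\epsilon$ is reached with $C\epsilon^{-1-\delta}$ Lyapunov solves, whereas Monte Carlo sampling needs order $\epsilon^{-2}$. The constant depends only on $\kappa$ and $\delta$, and not otherwise on the numbers of parameters and states. Neither smallness of $\kappa$ nor decay of the parameter amplitudes is assumed. The exponent $1$ is optimal among deterministic methods that access the nominal dynamics only through Lyapunov solves. A randomized variant needs $C\epsilon^{-2/3-\delta}$ solves. The same rules approximate the policy gradient. For sufficiently small uncertainty, gradient descent reaches the global optimum within a factor $1+\epsilon$ using $O(\sqrt{n_u/\epsilon}\,\log(2/\epsilon))$ solves, where $n_u$ is the number of inputs.

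## I. Introduction

Policy optimization designs a controller by descending the gradient of its closed-loop cost. For the LQR, this gradient comes from two Lyapunov equations [1], and descent converges globally [2]. When the plant has random parameters, every step requires an expectation over plants. The number of Lyapunov equations needed for this expectation then governs the cost of the design.

Monte Carlo (MC) sampling underlies randomized robust control [3] and domain randomization [4], [5]. Its error with $M$ samples is only $O(M^{-1/2})$, but this rate is unaffected by the number $d$ of parameters. Polynomial chaos [6] has the opposite profile. Cui and Braatz [7] combined it with policy optimization and proved an error $O(N^{-p})$ for every $p$, where $N$ is the polynomial order. They concluded that it is more sample-efficient than MC. Their estimate concerns one uniform parameter, under an assumption that makes the product of uncertainty and cost small. With $d$ parameters the basis has $\binom{N+d}{d}$ elements, and this growth remains a recognized limitation [8]. Gaussian quadrature, recommended over Galerkin projection in [9], has the same drawback in tensor form.

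Dimension-free rates are known when the parameters have decaying importance [10]–[12], including for Riccati feedback [13]. The closest result is due to Zech and Schwab [14]. If the parameter amplitudes are $p$-summable with $p<1$, sparse quadrature converges at every order below $2/p-1$. Component tolerances, however, often have equal amplitudes. It is therefore natural to ask whether a polynomial method can outperform MC uniformly in $d$ without a decay hypothesis.

This paper shows that it can, for independent parameters that enter affinely. The LQR cost is a trace of either closed-loop Gramian, and this forces the Gramian-weighted influences of the parameters to be summable. Their sum is controlled by the product $\kappa$ of uncertainty and worst-case cost. Three results follow.

- For robustly stabilizing gains and every fixed $\kappa$, the expected cost is computed deterministically at every order below $1$, and by a randomized rule at every order below $3/2$. The constants are uniform in the numbers of parameters and states.
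- No deterministic method based on Lyapunov solves has a dimension-free order above $1$. For small $\kappa$, the best relative error with $M$ solves is of exact order $\kappa^2/M$.
- Under a smallness condition, a gradient iteration converges linearly to the optimum of the true expected cost, up to any prescribed tolerance.

Section II states the problem, Section III constructs the rules, and Section IV proves the three results. Section V gives examples and Section VI concludes. The Gramian estimates are collected in the Appendix.

## II. Preliminaries and Problem Statement

### A. Notations

The Euclidean and spectral norms are written $\|\cdot\|$, and $\|\cdot\|_F$ is the Frobenius norm. Spaces of matrices are treated as Euclidean spaces under $\|\cdot\|_F$. The transpose $^\top$ never includes conjugation. For a multi-index $\nu$, put $|\nu|=\sum_i\nu_i$, $\nu!=\prod_i\nu_i!$ and $\beta^\nu=\prod_i\beta_i^{\nu_i}$.

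### B. LQR Control with Many Probabilistic Parameters

Consider
$$\dot x=A(\xi)x+B(\xi)u,\qquad [A(\xi)\ \ B(\xi)]=[A_0\ \ B_0]+\sum_{i=1}^d\Delta_i(\xi_i),\tag{1}$$
with $x\in\mathbb R^{n_x}$, $u\in\mathbb R^{n_u}$ and $x(0)\sim\mathcal N(0,I)$. The maps $\Delta_i$ are linear. The *blocks* $\xi_i\in\mathbb R^s$ are independent, centered and compactly supported, with otherwise arbitrary laws. Let $\Xi_i\ni0$ be the convex hull of the support of $\xi_i$, and let $\Xi=\prod_i\Xi_i$.

Scalar parameters correspond to $s=1$. A block may also hold correlated parameters, or several nonlinear functions of one physical parameter. The diameter of the uncertainty is
$$L=\max_{\xi,\xi'\in\Xi}\big\|[A(\xi)-A(\xi')\ \ \ B(\xi)-B(\xi')]\big\|.$$

After scaling the cost and changing input coordinates, the weights satisfy $Q\succeq I$ and $R=I$. For $u=-Kx$, put $A_c(\xi)=A(\xi)-B(\xi)K$ and $\Lambda=\begin{bmatrix}Q^{1/2}\\K\end{bmatrix}$. When $A_c(\xi)$ is Hurwitz, its Gramians solve
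$$A_c^\top P_\xi+P_\xi A_c+\Lambda^\top\Lambda=0,\qquad A_cY_\xi+Y_\xi A_c^\top+I=0.\tag{2}$$
Computing both at one value of $\xi$ is called a *solve*. The cost and its gradient are [1]
$$J_\xi(K)=\operatorname{Tr}P_\xi=\|\Lambda Y_\xi^{1/2}\|_F^2,\qquad \nabla J_\xi(K)=2\big(K-B(\xi)^\top P_\xi\big)Y_\xi .$$
Set $J_\xi(K)=\infty$ if $A_c(\xi)$ is not Hurwitz. The objective is $\mathcal J(K)=\mathbb E[J_\xi(K)]$. The symbols $P_0,Y_0,J_0$ refer to $\xi=0$.

**Assumption 1.** $A_c(\xi)$ is Hurwitz for all $\xi\in\Xi$, and $L\max_{\xi\in\Xi}J_\xi(K)\le\kappa$.

The number $\kappa>0$ is arbitrary. Throughout, $m=1+2\kappa$.

### C. Preliminaries of Polynomial Cubature

A *rule* is a finitely supported signed measure. It is *positive* if it is a probability measure. Two classical facts are used [15].

- **Tchakaloff.** A compactly supported probability measure on $\mathbb R^s$ has a positive rule that is exact up to degree $p$, with at most $\binom{p+s}{s}$ nodes in its support.
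- **Carathéodory.** Let $\mathcal V$ be a finite-dimensional function space containing the constants. Any positive rule can be replaced by a positive rule on at most $\dim\mathcal V$ of its nodes, with the same values on $\mathcal V$. Gaussian elimination performs this reduction.

Let $\mathcal Q_{i,0}$ be evaluation at $\xi_i=0$. For $j\ge1$, let $\mathcal Q_{i,j}$ be a Tchakaloff rule of degree $2j+1$ for $\xi_i$. When $s=1$, a Gauss rule serves. Define
$$\mathcal D_{i,0}=\mathcal Q_{i,0},\qquad \mathcal D_{i,j}=\mathcal Q_{i,j}-\mathcal Q_{i,j-1}.$$
For $j\ge1$, the rule $\mathcal D_{i,j}$ has total variation at most $2$ and annihilates polynomials of degree below $2j$. It has at most $2(2j+2)^s\le8^{sj}$ nodes.

## III. Cubature for the Cost and Its Gradient

Assumption 1 is in force throughout this section.

### A. Influence of the Parameters

One nominal solve defines the invertible linear map
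$$T[E_A\ \ E_B]=4m^2\Big[P_0^{1/2}(E_A-E_BK)Y_0^{1/2}\quad \sqrt{J_0/n_u}\;P_0^{1/2}E_B\Big].$$
Put $X_i=T\Delta_i(\xi_i)$ and $X=\sum_iX_i$. The *influence* of block $i$ is $\beta_i=\max_{\Xi_i}\|X_i\|_F$. Discard the blocks with $\beta_i=0$, and order the rest so that $\beta_1\ge\beta_2\ge\cdots$.

The first lemma replaces the usual decay hypothesis. Its proof is the Gaussian averaging argument by which Hilbert–Schmidt operators are shown to be absolutely summing [16].

**Lemma 1 (Summability).** $\sum_i\beta_i\le a:=4\pi\kappa m^2$.

*Proof.* Let $\Delta_i^*$ be a value of $\Delta_i$ that attains $\beta_i$. Given vectors $u,v$, split the indices by the sign of $u^\top\Delta_i^*v$. Since $0\in\Xi_i$, both partial sums of the $\Delta_i^*$ are admissible perturbations in (1). Hence
$$\sum_i|u^\top\Delta_i^*v|\le L\|u\|\|v\|.\tag{3}$$

Let $g,g'$ be independent standard Gaussian vectors. For a matrix $N$ with singular values $\sigma_j$, Jensen's inequality gives
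$$\mathbb E|g^\top Ng'|=\sqrt{2/\pi}\;\mathbb E\Big(\sum_j\sigma_j^2|g_j|^2\Big)^{1/2}\ge\frac2\pi\|N\|_F .$$
Take $u=P_0^{1/2}g$ and $v=Hg'$ in (3), for any matrix $H$, and average:
$$\sum_i\|P_0^{1/2}\Delta_i^*H\|_F\le\frac\pi2L\sqrt{J_0}\,\|H\|_F .$$
The choices $H=\begin{bmatrix}I\\-K\end{bmatrix}Y_0^{1/2}$ and $H=\sqrt{J_0/n_u}\begin{bmatrix}0\\I\end{bmatrix}$ both satisfy $\|H\|_F^2\le J_0$. Adding the two inequalities proves the claim. ∎

Let $\Omega$ be the set of complex matrices at Frobenius distance less than $1$ from $\{X(\xi):\xi\in\Xi\}$. Put $\gamma=\sqrt{\mathcal J}\,(\sqrt{n_u}+\|B_0\|\mathcal J)$, where $\mathcal J=\mathcal J(K)$.

**Lemma 2 (Holomorphy).** As a function of $X$, the pair
$$F=\big(J_\xi/\mathcal J,\ \ \nabla J_\xi\,Y_0^{-1/2}/\gamma\big)$$
extends holomorphically to $\Omega$, where its Euclidean norm is at most $44m^7$.

*Proof.* A point of $\Omega$ represents a plant $[A(\xi)+E_A\ \ B(\xi)+E_B]$ with $\|T[E_A\ E_B]\|_F<1$. Lemma 6 in the Appendix gives
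$$\|P_\xi^{1/2}(E_A-E_BK)Y_\xi^{1/2}\|_F\le1/4 .$$
By Lemma 5, the perturbed closed loop is Hurwitz, so the solutions $P,Y$ of (2) are holomorphic on $\Omega$. The same two lemmas show that
$$p=P_0^{-1/2}PP_0^{-1/2},\qquad y=Y_0^{-1/2}YY_0^{-1/2}$$
have norm at most $4m^2$, and that $J_0\le m^2\mathcal J$. Thus $|\operatorname{Tr}P|\le4m^4\mathcal J$.

With $B=B(\xi)+E_B$, the weighted gradient equals
$$2\big(KY_0^{1/2}-B^\top P_0^{1/2}\,p\,P_0^{1/2}Y_0^{1/2}\big)y .$$
Here $\|KY_0^{1/2}\|_F\le\sqrt{J_0}$, $\|P_0^{1/2}Y_0^{1/2}\|_F\le J_0$, and
$$\|P_0^{1/2}B\|\le(\|B_0\|+L)\sqrt{J_0}+\sqrt{n_u/J_0}.$$
Its Frobenius norm is therefore at most
$$8m^2\sqrt{J_0}\,\big(1+4m^2(\|B_0\|J_0+\kappa+\sqrt{n_u})\big)\le40m^7\gamma .\qquad∎$$

### B. A Sparse Rule for the Weak Blocks

Call the first $D$ blocks *strong* and the others *weak*. For a multi-index $\nu$ on the weak blocks, define
$$\mathcal D_\nu=\bigotimes_{i>D}\mathcal D_{i,\nu_i},\qquad u_\nu=(4e)^{|\nu|}\frac{|\nu|!}{\nu!}\beta^\nu .$$
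The rule $\mathcal D_\nu$ has at most $8^{s|\nu|}$ nodes. By the multinomial theorem,
$$\sum_{|\nu|=k}u_\nu\le(4ea)^k.\tag{4}$$

In the next lemma, the weight $u_\nu$ appears squared because linear terms integrate to zero, as exploited in [14]. The remainder formula is the usual one for Smolyak rules [17].

**Lemma 3.** Let $F$ be holomorphic on $\Omega$ with $\|F\|\le1$, and fix the strong blocks in their sets $\Xi_i$. Let $k\ge1$. Suppose that $\sum_{i\in\operatorname{supp}\nu}\beta_i\le1/4$ whenever $|\nu|\le k$. Then $\|\mathcal D_\nu F\|\le u_\nu^2$ for $|\nu|\le k$, and
$$\Big\|\mathbb E_{\rm weak}F-\sum_{|\nu|<k}\mathcal D_\nu F\Big\|\le\sum_{|\nu|=k}u_\nu^2.\tag{5}$$

*Proof.* The first claim is trivial for $\nu=0$. Otherwise, for $i\in\operatorname{supp}\nu$, put
$$r_i=\max\{2,\ \nu_i/(2|\nu|\beta_i)\},$$
so that $\sum_ir_i\beta_i\le1$. Let $y$ be the sum of the remaining $X_i$, at any admissible values. Then $F(y+\sum_it_iX_i)=\sum_\alpha F_\alpha t^\alpha$ is holomorphic for $|t_i|<r_i$. Cauchy's estimate gives $\|F_\alpha\|\le\prod_ir_i^{-\alpha_i}$.

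The coefficient $F_\alpha$ is a homogeneous polynomial of degree $\alpha_i$ in $\xi_i$. Setting every $t_i=1$, only terms with all $\alpha_i\ge2\nu_i$ survive $\mathcal D_\nu$. Hence
$$\|\mathcal D_\nu F\|\le\prod_i4r_i^{-2\nu_i}\le\prod_i\Big(\frac{4|\nu|\beta_i}{\nu_i}\Big)^{2\nu_i}\le u_\nu^2,$$
where the last step uses $j!\le j^j\le e^jj!$.

For (5), expand the weak expectations one at a time. If the blocks before $i$ have used total order $j<k$, write
$$\mathbb E_i=\sum_{l<k-j}\mathcal D_{i,l}+(\mathbb E_i-\mathcal Q_{i,k-j-1}),$$
and continue expanding only the terms in the sum. This produces $\sum_{|\nu|<k}\mathcal D_\nu$ and one remainder for each $\nu$ with $|\nu|=k$.

If $i$ is the last index in $\operatorname{supp}\nu$, that remainder applies the usual differences before $i$, the operator $\mathbb E_i-\mathcal Q_{i,\nu_i-1}$ at $i$, and exact expectations after $i$. The operator at $i$ has total variation at most $2$ and annihilates degrees below $2\nu_i$. The estimate above is uniform in $y$, so it also bounds this remainder by $u_\nu^2$. ∎

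### C. A Compressed Rule for the Strong Blocks

When $\kappa$ is large, the weights $u_\nu$ need not be summable. It will suffice to treat $O(\log(1/\epsilon))$ blocks as strong. A tensor rule on them could still cost a large power of $1/\epsilon$.

The next lemma makes this power arbitrarily small. It combines a reduction to a few linear combinations, in the spirit of active subspaces [18], with Taylor truncation after a conformal map [19] and the recombination technique of [20].

**Lemma 4.** Let $a\ge1$, $\lambda,\theta>0$ and $\ell=\log(1/\epsilon)\ge1$. Suppose that $\sum_i\beta_i\le a$ and $D\le\lambda\ell$. Let $\mathcal X$ be the range of $\sum_{i\le D}X_i$ over $\Xi$. There is a positive rule for the strong blocks, with at most $C\epsilon^{-\theta}$ nodes, whose error is at most $C\epsilon$ for every $G$ that is holomorphic and bounded by $1$ on the complex unit neighborhood of $\mathcal X$. The constant depends only on $a,s,\lambda,\theta$.

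*Proof.* Fix $\omega\in(0,1)$, to be chosen last. Put $\eta=e^{-1/\omega}/2<1/4$ and $r=\lceil sa^2/\eta^2\rceil$. Work in the span of $\mathcal X$, which has dimension at most $sD$.

*Step 1: Isolate $r$ directions.* Let $\Pi_i$ be the orthogonal projector onto the span of the values of $X_i$. Put $\Theta=\sum_{i\le D}\beta_i\Pi_i$, so that $\operatorname{Tr}\Theta\le sa$. Let $\mathcal U$ be spanned by its $r$ leading eigenvectors, or be the whole space if the dimension is smaller. For $y\in\mathcal X$ and a unit vector $w\perp\mathcal U$,
$$|\langle w,y\rangle|\le\sum_i\beta_i\|\Pi_iw\|\le\sqrt{a\langle w,\Theta w\rangle}\le a\sqrt{s/r}\le\eta .$$
Thus $y=u+v$, with $u\in\mathcal U$, $v\perp\mathcal U$, $\|u\|\le a$ and $\|v\|\le\eta$.

*Step 2: Approximate by polynomials.* Let $\varphi$ map the unit disc conformally onto the open $1/(4a)$-neighborhood of $[0,1]$. Normalize it so that $\varphi(0)=0$ and $\varphi(z_0)=1$, where $z_0\in(0,1)$ depends only on $a$.

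For $|z|<1$ and $|t|<1/(2\eta)$, choose $c\in[0,1]$ with $|\varphi(z)-c|<1/(4a)$. Then $cy\in\mathcal X$ by convexity, and
$$\|\varphi(z)u+tv-cy\|\le\tfrac14+\tfrac12+\eta<1 .$$
Consequently
$$G(\varphi(z)u+tv)=\sum_{i,j}G_{ij}(u,v)z^it^j,\qquad \|G_{ij}\|\le(2\eta)^j .$$
Since $\varphi(0)=0$, the Taylor series of $G$ at the origin shows that $G_{ij}$ is a polynomial of degree at most $i$ in $u$ and at most $j$ in $v$.

Let $\mathcal V$ consist of the polynomials of degree at most $q=\lceil\ell/\log(1/z_0)\rceil$ in $u$ and at most $k'=\lceil\omega\ell\rceil$ in $v$. Evaluate the series at $(z_0,1)$ and truncate it. Uniformly on $\mathcal X$, this approximates $G$ by a polynomial with components in $\mathcal V$, with error at most
$$\frac{z_0^q+(2\eta)^{k'}}{(1-z_0)(1-2\eta)}\le\frac{4\epsilon}{1-z_0}.$$
A positive rule that is exact on $\mathcal V$ has at most twice this error.

*Step 3: Build the rule.* Suppose a positive rule for the first $i$ blocks integrates $p(X_1+\dots+X_i)$ exactly for all $p\in\mathcal V$. Take its product with a Tchakaloff rule of degree $q+k'$ for block $i+1$. The space $\mathcal V$ is translation invariant, so the product is exact for the first $i+1$ blocks. Carathéodory reduction returns it to at most $\dim\mathcal V$ nodes. Repeat until all strong blocks are included.

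*Step 4: Count the nodes.* We have
$$\dim\mathcal V\le(q+1)^r\binom{sD+k'}{k'}\le(q+1)^r\big(e(1+s\lambda/\omega)\big)^{\omega\ell+1}.$$
Choose $\omega$ so that $\omega\log(e(1+s\lambda/\omega))\le\theta/2$. The factor $(q+1)^r$ is then bounded by a fixed polynomial in $\ell$, hence by $C\epsilon^{-\theta/2}$. ∎

## IV. Theoretical Analysis of the Method

### A. Convergence of the Cubature

Applying a rule to $J_\xi$ and $\nabla J_\xi$ gives estimates $\hat{\mathcal J}$ and $\hat G$, at the price of one solve per node. Call the rule *$\epsilon$-accurate* if
$$|\hat{\mathcal J}-\mathcal J|\le\epsilon\mathcal J,\qquad \|(\hat G-\nabla\mathcal J)Y_0^{-1/2}\|_F\le\epsilon\gamma.\tag{6}$$

**Theorem 1.** Let Assumption 1 hold for system (1), and let $0<\epsilon<1$.

1. For every $\delta>0$, there is an $\epsilon$-accurate deterministic rule with at most $C(\kappa,s,\delta)\,\epsilon^{-1-\delta}$ nodes.
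2. For every $\delta>0$, there is a random rule with at most $C(\kappa,s,\delta)\,\epsilon^{-2/3-\delta}$ nodes that satisfies (6) in root mean square.
3. There is $\kappa_0(s)>0$ such that, if $\kappa\le\kappa_0(s)$, there is an $\epsilon$-accurate deterministic rule with at most $1+C(s)\kappa^2/\epsilon$ nodes.

All nodes lie in $\Xi$. The rules depend on $A_0$ only through the solve at $\xi=0$.

*Proof.* By Lemma 2, after rescaling $\epsilon$, it suffices to integrate a holomorphic function with $\|F\|\le1$ on $\Omega$ to within a constant multiple of $\epsilon$.

*Step 1: Separate the blocks.* For parts 1 and 2, replace $a$ by $\max\{a,1\}$ and assume $\ell=\log(1/\epsilon)\ge1$. Fix a small $\theta\in(0,1)$ and put
$$k=\lceil\theta\ell\rceil,\qquad D=\big\lceil(4ea)^2k\,e^{1/\theta}\big\rceil .$$
Apply Lemma 4 to $G=\mathbb E_{\rm weak}F$, with $\lambda=3(4ea)^2e^{1/\theta}$. If $d\le D$, nothing more is needed. Otherwise take the product of that rule with a rule for the weak blocks. The strong rule is positive, so the two errors add.

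Each weak block has $\beta_i\le a/D$. Since $ka/D\le1/4$, Lemma 3 applies. For $|\nu|=k$ we have $u_\nu\le(4eka/D)^k$. By (4), the remainder in (5) is at most
$$\big((4ea)^2k/D\big)^k\le e^{-k/\theta}\le\epsilon .$$
It remains to approximate $\sum_{|\nu|<k}\mathcal D_\nu F$. Put $U=\sum_{|\nu|<k}u_\nu\le(4ea)^k$.

*Step 2: Deterministic selection.* Keep the indices with $u_\nu\ge\epsilon/U$. There are at most $U^2/\epsilon$ of them. The omitted terms have total norm at most $(\epsilon/U)U=\epsilon$. The product rule has at most
$$C\epsilon^{-\theta}\,8^{sk}(4ea)^{2k}\epsilon^{-1}\le C'\epsilon^{-1-c\theta}$$
nodes, where $c=1+s\log8+2\log(4ea)$. Taking $\theta\le\delta/c$ proves part 1.

*Step 3: Random selection.* Put $N=\lceil(U^2/\epsilon)^{2/3}\rceil$. Keep the indices with $u_\nu\ge U/N$, of which there are at most $N$. Estimate the rest by averaging $N$ independent copies of
$$\mathbf 1[u_\nu<U/N]\,\frac{U}{u_\nu}\,\mathcal D_\nu F,$$
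where $\nu$ is drawn with probability $u_\nu/U$. Each copy is unbiased for the omitted sum and has norm at most $U^2/N$. The root mean square error is therefore at most $U^2N^{-3/2}\le\epsilon$. At most $2N$ indices are used, and the count in Step 2 gives part 2.

*Step 4: Small uncertainty.* Return to $a=4\pi\kappa m^2$ and take $D=0$. Choose $\kappa_0$ so that $8^s\cdot4ea\le1/2$ for $\kappa\le\kappa_0$. Lemma 3 now applies for every $k$, and its remainder tends to zero by (4). Moreover,
$$V:=\sum_{\nu\ne0}8^{s|\nu|}u_\nu\le8^{s+1}ea .$$
Keep $\nu=0$ and the indices with $u_\nu\ge\epsilon/V$. The error is at most $\epsilon$, and there are at most $1+V^2/\epsilon$ nodes. This proves part 3. ∎

**Remark 1.** Constructing the rules requires no high-dimensional search. The weights satisfy
$$u_\nu=4e\sum_{i\in\operatorname{supp}\nu}\beta_iu_{\nu-e_i},$$
and $4e\sum_{\operatorname{supp}\nu}\beta_i\le1$ in every case above. Hence each kept nonzero index has a kept predecessor. A search from $\nu=0$, trying new blocks in order of decreasing influence, finds them all. Lemma 4 takes work polynomial in $D$ and $\dim\mathcal V$, which is absorbed by decreasing $\theta$.

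Suppose the single-block rules and the influences are given, and let $M$ be the node bound in Theorem 1. The total arithmetic work is then $d+M$ times a polynomial in $n_x+n_u$, up to constants and logarithmic factors.

### B. Optimality of the Deterministic Rate

The next theorem covers adaptive and nonlinear methods, and allows them to use the full matrices $P_\xi$ and $Y_\xi$.

**Theorem 2.** Let $\kappa>0$ and $M\ge1$. Consider a deterministic method that is given all data except $A_0$, and learns about $A_0$ through at most $M$ solves at adaptively chosen points of $\Xi$. There is a system with $4M$ independent uniform scalar parameters, and a gain satisfying Assumption 1, for which
$$|\hat{\mathcal J}-\mathcal J|\ge c\,\frac{\min\{\kappa,1\}^2}{M}\,\mathcal J .$$
Here $c>0$ is an absolute constant.

*Proof.* Put $d=4M$ and $\sigma=\min\{\kappa/4,1/200\}$. Let $\xi$ be uniform on $[-1,1]^d$, and put $w=\sigma\xi/\sqrt d$. Take $Q=I$, $K=0$, any fixed $B$, and
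$$A(\xi)=\begin{bmatrix}-1&w^\top\\ w&-d(I+S)\end{bmatrix},\qquad S^\top=-S .$$
With $\tilde P=\operatorname{diag}(1,I/d)$, we have $A^\top\tilde P+\tilde PA\preceq-(2-2\sigma)I\preceq-I$. Hence $A(\xi)$ is Hurwitz and $J_\xi\le\operatorname{Tr}\tilde P=2$. Since $L=2\sigma$, Assumption 1 holds for every $S$.

*Step 1: Two indistinguishable systems.* Run the method with $S=0$. Choose a subspace $\mathcal W\subset\mathbb R^d$ of dimension $2M$ orthogonal to all queried points. Let $S'$ be skew-symmetric, vanish on $\mathcal W^\perp$, and satisfy $S'^2=-I$ on $\mathcal W$.

At each queried point, $\{0\}\times\mathcal W$ is a reducing subspace for both systems. Both Gramians equal $I/(2d)$ on it, and the systems coincide on its complement. The method therefore returns the same answer for $S=0$ and $S=S'$.

*Step 2: Expansion of the cost.* For every $S$, we have $P_0=Y_0=\tilde P/2$ and $J_0=1$. Write $W=A(\xi)-A_0$. Then $\|P_0^{1/2}WY_0^{1/2}\|_F\le\sigma/\sqrt{2d}$.

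By Lemma 5, the cost of $A_0+tW$ is holomorphic and bounded by $4$ for $|t|^2<d/(8\sigma^2)$. It is even in $t$, as conjugation by $\operatorname{diag}(-1,I)$ shows. Cauchy's estimate bounds the terms of order four and higher, at $t=1$, by $512\sigma^4/d^2$ in total.

Put $b=(1+1/d)/2$. By (2), the first-order term $P^{(1)}$ of the Gramian has zero diagonal blocks, and its lower left block is $b((d+1)I-dS)^{-1}w$. The second-order term of the cost is thus
$$2\operatorname{Tr}\big(Y_0WP^{(1)}\big)=2b^2\,w^\top\big((d+1)I-dS\big)^{-1}w .$$

*Step 3: Separation.* Replacing $0$ by $S'$ lowers this term by
$$2b^2\Big(\frac1{d+1}-\frac{d+1}{(d+1)^2+d^2}\Big)\|\Pi_{\mathcal W}w\|^2\ge\frac{\|\Pi_{\mathcal W}w\|^2}{8d},$$
where $\Pi_{\mathcal W}$ is the orthogonal projector. Since $\mathbb E\|\Pi_{\mathcal W}w\|^2=\sigma^2/6$, the expected costs differ by at least
$$\frac{\sigma^2}{48d}-\frac{1024\sigma^4}{d^2}\ge\frac{\sigma^2}{96d}.$$
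The common answer misses one of them by at least half this amount, and both are at most $2$. ∎

**Remark 2.** For fixed $\kappa$ and $s$, Theorems 1 and 2 show that the best worst-case relative error of such methods is $M^{-1+o(1)}$. For small $\kappa$ it is of exact order $\kappa^2/M$. By comparison, MC has relative error of order $\kappa/\sqrt M$ already for $\dot x=(-1+\xi)x$, with $\xi$ uniform on $[-\kappa/4,\kappa/4]$ and $\kappa\le1$.

### C. Convergence Rate of Gradient Descent

Suppose that $(A_0,B_0)$ is stabilizable. Let $\bar K$ be its optimal gain, with nominal Gramians $\bar P,\bar Y$ and nominal cost $\bar J$. Consider the preconditioned iteration
$$K_{j+1}=K_j-\tfrac12\hat G(K_j)\,\bar Y^{-1},\qquad K_0=\bar K,\tag{7}$$
where $\hat G$ comes from part 3 of Theorem 1. Unlike the bound in [7, Theorem 1], the following one has no residual term determined by the uncertainty.

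**Theorem 3.** There are constants $c,C>0$, depending only on $s$, with the following property. If
$$L\bar J\,(1+\|B_0\|\bar J)^6\le c,$$
then $\mathcal J$ has a unique global minimizer $K^*$. For each $\epsilon\in(0,1)$, iteration (7) can be run with at most $C\sqrt{n_u/\epsilon}$ solves per step so that every iterate stabilizes every plant with $\xi\in\Xi$, and
$$\mathcal J(K_j)-\mathcal J(K^*)\le3\big(2^{-j}+\sqrt\epsilon/4\big)^2\mathcal J(K^*).$$
In particular, $\mathcal J(K_j)\le(1+\epsilon)\mathcal J(K^*)$ after $\lceil\log_2(4/\sqrt\epsilon)\rceil$ steps.

*Proof.* The case $L=0$ is trivial. Put $\bar\kappa=L\bar J$, $\mu=1+\|B_0\|\bar J$ and $Z=(K-\bar K)\bar Y^{1/2}/\sqrt{\bar J}$. The constants $C_i$ below are absolute. Completion of squares gives, for every nominally stabilizing $K$,
$$J_0(K)-\bar J=\|(K-\bar K)Y_0(K)^{1/2}\|_F^2.\tag{8}$$

*Step 1: Local strong convexity.* Fix $\xi\in\Xi$ and consider $J_{t\xi}(K)/\bar J$ for complex $(Z,t)$ with $\|Z\|_F<1/(8\mu)$ and $|t|<1/(8\bar\kappa)$. The closed loop differs from $A_0-B_0\bar K$ by a matrix $W$ satisfying
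$$\|\bar P^{1/2}W\bar Y^{1/2}\|_F\le|t|\bar\kappa+(\|B_0\|\bar J+|t|\bar\kappa)\|Z\|_F\le1/4 .$$
Write the cost as $\operatorname{Tr}(\Lambda Y\Lambda^\top)$. Lemma 5 shows that the function is holomorphic and bounded by $4(1+\|Z\|_F)^2<6$. By (8), its Hessian in $Z$ at $(0,0)$ is $2I$.

Let $f(Z)=\mathcal J(K)/\bar J$. Cauchy's estimates on the domain of half the size, followed by averaging over $\xi$, give
$$\|\nabla^2f(Z)-2I\|\le C_1\mu^2(\mu\|Z\|_F+\bar\kappa).$$
For small $c$, it follows that $I\preceq\nabla^2f\preceq3I$ on the real ball of radius $\rho=1/(C_2\mu^3)$, with $C_2\ge16$. Every gain in this ball satisfies Assumption 1 with $\kappa=6\bar\kappa$, and has $Y_0(K)\preceq4\bar Y$.

*Step 2: Location of the global minimizer.* Lemma 5 gives $\mathcal J(\bar K)\le(1+4\bar\kappa)^2\bar J$. Let $K$ be any gain with $\mathcal J(K)\le\mathcal J(\bar K)$. Then some $\xi\in\Xi$ has $J_\xi(K)\le(1+4\bar\kappa)^2\bar J$.

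Relative to the Gramians at this $\xi$, the perturbation leading to the nominal plant has weighted norm at most $LJ_\xi(K)\le2\bar\kappa$. Lemma 5 and (8) yield
$$\|(K-\bar K)Y_0(K)^{1/2}\|_F^2\le C_3\bar\kappa\bar J .$$
Apply Lemma 5 again, now to the nominal loop with gain $K$ and the perturbation $B_0(K-\bar K)$. Its weighted norm is at most $C_4\mu\sqrt{\bar\kappa}\le1/4$, so $\bar Y\preceq4Y_0(K)$. Therefore $\|Z\|_F\le2\sqrt{C_3\bar\kappa}\le\rho/8$ for small $c$. Together with Step 1, this gives a unique global minimizer $Z^*$, with $\|Z^*\|_F\le\rho/8$.

*Step 3: Contraction.* In these coordinates, (7) is gradient descent on $f$ with step $1/2$. An $\epsilon'$-accurate rule evaluates $\nabla f$ with error at most $30(\sqrt{n_u}+\mu)\epsilon'$. Choose $\epsilon'$ so that this bound equals $\tau=\min\{\sqrt\epsilon/4,\rho/8\}$. Part 3 of Theorem 1 then uses at most
$$1+C(s)\bar\kappa^2(\sqrt{n_u}+\mu)/\tau\le C\sqrt{n_u/\epsilon}$$
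solves. The Hessian bounds give
$$\|Z_{j+1}-Z^*\|_F\le\tfrac12\|Z_j-Z^*\|_F+\tfrac12\tau .$$
By induction, $\|Z_j-Z^*\|_F\le2^{-j}\rho/8+\tau$, and the iterates remain in the ball. Finally, $f(Z)-f(Z^*)\le\frac32\|Z-Z^*\|_F^2$, and Lemma 6 gives $\bar J\le J_0(K^*)\le2\mathcal J(K^*)$ for small $c$. ∎

## V. Analytical Examples

### A. A Rod with Independent Cell Uncertainties

Consider a discretized reaction–diffusion equation with $n$ cells,
$$A(\xi)=(n+1)^2\operatorname{tridiag}(1,-2,1)+\operatorname{diag}(\xi_1,\dots,\xi_n),\qquad B=Q=I .$$
The $\xi_i$ are independent and uniform on $[-\sigma,\sigma]$, with $\sigma$ arbitrary. All $n$ parameters have the same amplitude, and $L=2\sigma$.

The $j$th eigenvalue of $-A_0$ is at least $4j^2$. For $K=\sigma I$, the closed loop is symmetric and satisfies $A_c(\xi)\preceq A_0$. Hence
$$J_\xi(K)\le(1+\sigma^2)\sum_{j\ge1}\frac1{8j^2},$$
and Assumption 1 holds with $\kappa=\pi^2\sigma(1+\sigma^2)/24$ for every $n$. The number of solves for the cost is therefore independent of the mesh. A total-degree chaos model of order $N$ has $n\binom{N+n}{n}$ states.

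### B. Mass-Spring Systems

A chain of masses with independent stiffnesses has the form (1) with $s=1$, whatever the bounded stiffness laws. This example shows a limit of the result. For a unit eigenvector of $\bar P$ with eigenvalue $p$, the Riccati equation gives $1\le2\|A_0\|p+\|B_0\|^2p^2$. With bounded coefficients, the cost therefore grows at least linearly with the length of the chain. At fixed tolerances, so does $\kappa$. Theorem 1 applies to each robustly stabilized chain, but it is not uniform in the length.

## VI. Conclusions

For independent affine uncertainties and robustly stabilizing gains, the expected LQR cost can be computed deterministically at almost twice the Monte Carlo order. For a fixed block size, the constant depends on the system only through the product of uncertainty and worst-case cost. The order is optimal for deterministic methods based on Lyapunov solves.

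The constant obtained here grows very quickly with $\kappa$ and $1/\delta$, and no practical speedup is claimed for large $\kappa$. Global optimality of the design is proved only for small uncertainty. It remains open whether the randomized order $3/2$ is optimal, and whether the trace in $\kappa$ can be replaced by an operator norm.

## Appendix: Auxiliary Results on Gramians

**Lemma 5.** Let $A$ be real and Hurwitz, let $\Lambda^\top\Lambda\succeq I$, and let $P,Y$ solve (2) with $A_c=A$. Put $\Phi(z)=(zI-A)^{-1}$. Then
$$\|Y^{-1/2}\Phi(z)P^{-1/2}\|\le2\qquad(\operatorname{Re}z\ge0).\tag{9}$$
If a complex matrix $W$ satisfies $\chi:=\|P^{1/2}WY^{1/2}\|_F\le1/4$, then $A+W$ is Hurwitz. The solutions $P_W,Y_W$ of (2) for $A+W$ satisfy
$$\|P^{-1/2}P_WP^{-1/2}\|\le(1+4\chi)^2,\qquad\|Y^{-1/2}Y_WY^{-1/2}\|\le(1+4\chi)^2 .$$

*Proof.* For complex vectors $u,v$, a change of time scale and the Cauchy–Schwarz inequality give
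$$|u^\top\Phi(z)v|\le2\int_0^\infty|u^\top e^{At}e^{At}v|\,dt\le2\|Y^{1/2}u\|\,\|P^{1/2}v\| .$$
This proves (9).

Put $\Gamma=Y^{-1/2}\Phi P^{-1/2}$ and $N=P^{1/2}WY^{1/2}$. The matrix $\Phi W$ is similar to $\Gamma N$, whose norm is at most $1/2$ on the closed right half-plane. Thus $A+W$ is Hurwitz. Its resolvent satisfies
$$\Phi_W-\Phi=(\Phi P^{-1/2}N)(I-\Gamma N)^{-1}\Gamma P^{1/2}=Y^{1/2}\Gamma(I-N\Gamma)^{-1}(NY^{-1/2}\Phi).$$
The factors $(I-\Gamma N)^{-1}\Gamma$ and $\Gamma(I-N\Gamma)^{-1}$ have norm at most $4$. By Parseval's identity,
$$\|\Lambda\Phi P^{-1/2}N\|_{\mathcal H_2}=\|NY^{-1/2}\Phi\|_{\mathcal H_2}=\chi .$$
It follows that
$$\|\Lambda\Phi_Wv\|_{\mathcal H_2}\le(1+4\chi)\|P^{1/2}v\|,\qquad\|u^\top\Phi_W\|_{\mathcal H_2}\le(1+4\chi)\|Y^{1/2}u\| .$$
Applying Cauchy–Schwarz to the integral formulas for $u^\top P_Wv$ and $u^\top Y_Wv$ completes the proof. ∎

**Lemma 6.** Under Assumption 1, $P_\xi\preceq m^2P_{\xi'}$ and $Y_\xi\preceq m^2Y_{\xi'}$ for all $\xi,\xi'\in\Xi$.

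*Proof.* Put $W=A_c(\xi)-A_c(\xi')$, so that $\|Wv\|\le L\|\Lambda v\|$ for all $v$. The two resolvents satisfy
$$\Phi_\xi=\Phi_{\xi'}+\Phi_\xi W\Phi_{\xi'}=\Phi_{\xi'}+\Phi_{\xi'}W\Phi_\xi .$$
By (9), on the imaginary axis,
$$\|\Lambda\Phi_\xi\|\le2\|\Lambda Y_\xi^{1/2}\|\,\|P_\xi^{1/2}\|\le2J_\xi .$$
Hence, at every frequency,
$$\|\Lambda\Phi_\xi v\|\le m\|\Lambda\Phi_{\xi'}v\|,\qquad\|u^\top\Phi_\xi\|\le m\|u^\top\Phi_{\xi'}\| .$$
Squaring and integrating gives both claims. ∎
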